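\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\md}{\mathbf{d}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{$(\epsilon,\delta)$}
\DeclareMathOperator{\h}{h}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Optimal Private Sanitisation of Categorical Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Holohan, Leith and Mason that identifies the unique {\ab}-differentially private product sanitisation with least maximal expected error. A single average over neighbouring databases yields the necessary condition for privacy, the tight error bound and, through its equality case, uniqueness. The same proof gives optimality among all sanitisations, whether or not they treat rows independently.
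\end{abstract}
\end{frontmatter}

\section{Introduction}

A database of personal records is often randomised, or \emph{sanitised}, before it is published. Differential privacy \cite{Dwo06} limits how much the published version may depend on any one record, and so forces some of its entries to be wrong. For categorical data, it is natural to ask how few wrong entries are possible.

Holohan, Leith and Mason \cite{HLM16} answered this for product sanitisations, which randomise the rows independently by a common rule. Suppose there are $m+1$ categories. Their main theorem \cite[Theorem~10]{HLM16} says that the best {\ab}-differentially private rule reports each incorrect category with probability
\begin{equation}\label{eq:pstar}
p^*=\frac{1-\delta}{e^\epsilon+m},
\end{equation}
and their proof shows that every other private rule is strictly worse.

Our aim is to prove this theorem more simply, including the privacy of the rule and its uniqueness. Consider the privacy inequality for the event that the row on which two neighbouring databases differ is reported as it stands in the first of them. When we average over all such pairs, \emph{both sides} become affine functions of the mean error. The resulting inequality is the sharp bound, and its equality case determines the mechanism. No earlier result is used.

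Notation is fixed in Section~\ref{sc:prelim}, and the average is taken in Section~\ref{sc:error}. In Section~\ref{sc:prod} we verify privacy and obtain the main theorem as Theorem~\ref{th:opt}. We also recover there the privacy conditions and error bounds of \cite[Theorems~4, 5 and 7--9]{HLM16}. Section~\ref{sc:conc} concludes.

\subsection{Related work}

The optimal rule is a many-category form of Warner's randomised response \cite{War65}; see also \cite{KOV14}. The work closest to ours is \cite{HLM16} and its predecessor \cite{HLM15}. The latter already contains the privacy condition for this rule and, in its Section~6, lower bounds on the error of a single row. We compare proofs after Theorem~\ref{th:opt}.

For $\delta=0$, Wang, Ying and Zhang \cite{WYZ14} obtained the sharp bound for arbitrary mechanisms, by grouping databases into Hamming spheres and treating a sequence of linear programs. Also for $\delta=0$, Kalantari, Sankar and Sarwate \cite{KSS16} studied a single row under a family of priors. Related inequalities, allowing $\delta>0$, appear as limits on reconstruction attacks \cite{SAH25,GSA26,IPR26}. We therefore claim no priority for the value of the bound.

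The two devices that we use are also familiar. Comparing a random input with a random modification of it is a standard route to lower bounds; see, for example, \cite[Section~4.1]{GLM09}. Sharing $\delta$ among individual outputs is a standard reformulation of approximate privacy; see, for example, \cite[Appendix~B.2]{IPR26}. Our contribution is the short derivation of the whole theorem from these two devices.

\section{Preliminaries}\label{sc:prelim}

\subsection{Database model}

Let $m,n\ge1$ and let $D$ be a set of $m+1$ categories. A database is a point $\md=(d_1,\dots,d_n)$ of $D^n$, and its coordinates are called rows. The Hamming distance is $\h(\md,\md')=|\{i:d_i\ne d_i'\}|$, and databases at distance one are \emph{neighbours}. Every database has exactly $nm$ neighbours, one for each choice of a row and a new entry for that row.

\subsection{Response mechanism}

A \emph{mechanism} is a family $\{Y_\md\mid\md\in D^n\}$ of $D^n$-valued random variables. We write $Y_\md^i$ for row $i$ of $Y_\md$, and we identify mechanisms that have the same distributions. The expected error at $\md$ is
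\[
\E_\md=\mathbb{E}[\h(Y_\md,\md)]=\sum_{i=1}^n\Prob(Y_\md^i\ne d_i).
\]
The \emph{error} $\E$ of the mechanism is the maximum of $\E_\md$ over $D^n$. The \emph{mean error} $\Eb$ is the arithmetic mean of the same numbers, so $\Eb\le\E$.

\subsection{Differential privacy}

Throughout, $\epsilon\ge0$ and $0\le\delta\le1$ are fixed.

\begin{definition}[Differential privacy]
A mechanism $\{Y_\md\}$ is {\ab}-differentially private, or simply \emph{private}, if every ordered pair of neighbours $\md,\md'$ and every $A\subseteq D^n$ satisfy
\begin{equation}\label{eq:dp}
\Prob(Y_\md\in A)\le e^\epsilon\,\Prob(Y_{\md'}\in A)+\delta.
\end{equation}
\end{definition}

The number $p^*$ in (\ref{eq:pstar}) lies in $[0,\frac1{m+1}]$. For real $p$ we have
\begin{equation}\label{eq:threshold}
1-mp\le e^\epsilon p+\delta\quad\Longleftrightarrow\quad p\ge p^*,
\end{equation}
with equality on the left exactly when $p=p^*$.

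\section{Error of a general response mechanism}\label{sc:error}

We begin with the lower bound, which needs no assumption on the form of the mechanism.

\begin{theorem}[Error]\label{th:error}
Every private mechanism $\{Y_\md\}$ satisfies $\E\ge\Eb\ge nmp^*$.
\end{theorem}

\begin{proof}
For neighbours $\md,\md'$ that differ in row $i$, take $A=\{\mx:x_i=d_i\}$ in (\ref{eq:dp}):
\begin{equation}\label{eq:row}
\Prob(Y_\md^i=d_i)\le e^\epsilon\,\Prob(Y_{\md'}^i=d_i)+\delta.
\end{equation}
As $\md'$ runs over the neighbours of a fixed $\md$, each row $i$ occurs equally often, so the probability on the left averages to $1-\E_\md/n$. As $\md$ runs over the neighbours of a fixed $\md'$, the pair $(i,d_i)$ lists each incorrect value for each row of $\md'$ once, so the probability on the right averages to $\E_{\md'}/(nm)$. With $q=\Eb/(nm)$, the average of (\ref{eq:row}) over all ordered pairs of neighbours is therefore
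\begin{equation}\label{eq:avg}
1-mq\le e^\epsilon q+\delta.
\end{equation}
By (\ref{eq:threshold}), $q\ge p^*$.
\end{proof}

\section{Product sanitisation}\label{sc:prod}

\subsection{Response mechanism}

We next describe the mechanism that attains the bound.

\begin{definition}[Product sanitisation]
A mechanism $\{Y_\md\}$ is a \emph{product sanitisation} if there are $D$-valued random variables $\{Y_a\mid a\in D\}$, called its \emph{parent}, such that
\[
\Prob(Y_\md=\mx)=\prod_{j=1}^n\Prob(Y_{d_j}=x_j)\qquad\text{for all }\md,\mx\in D^n.
\]
For $0\le p\le\frac1{m+1}$, \emph{randomised response with parameter $p$} is the product sanitisation $\{X_\md\}$ whose parent has $\Prob(X_a=a)=1-mp$ and $\Prob(X_a=x)=p$ for $x\ne a$.
\end{definition}

Randomised response alters each row with probability $mp$, so its error is $nmp$.

\begin{theorem}[Condition for differential privacy]\label{th:priv}
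Randomised response with parameter $p$ is private if and only if $p\ge p^*$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'': Theorem~\ref{th:error} gives $nmp\ge nmp^*$.

``$\Leftarrow$'': Let $\md,\md'$ be neighbours that differ in row $i$. For every $\mx\in D^n$,
\[
\Prob(X_{d_i}=x_i)-\delta\,\one[x_i=d_i]\;\le\; e^\epsilon p\;\le\; e^\epsilon\,\Prob(X_{d_i'}=x_i).
\]
The first inequality is (\ref{eq:threshold}) when $x_i=d_i$, and is $p\le e^\epsilon p$ otherwise. The second holds because $1-mp\ge p$. Multiply by $w(\mx)=\prod_{j\ne i}\Prob(X_{d_j}=x_j)$ and sum over $\mx\in A$. Since $\sum_{\mx\in D^n:\,x_i=d_i}w(\mx)=1$, we obtain $\Prob(X_\md\in A)-\delta\le e^\epsilon\,\Prob(X_{\md'}\in A)$.
\end{proof}

\subsection{Optimal mechanism}

To reach the main theorem, it only remains to read off the equality case in Theorem~\ref{th:error}.

\begin{theorem}[Optimality]\label{th:opt}
Randomised response with parameter $p^*$ is private, and its error $nmp^*$ is the least among all private mechanisms. Every other private product sanitisation has strictly greater error.
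\end{theorem}

\begin{proof}
Theorems~\ref{th:error} and~\ref{th:priv} give the first sentence. Let $\{Y_\md\}$ be a private product sanitisation with $\E=nmp^*$. By Theorem~\ref{th:error}, $\Eb=\E$, so every $\E_\md$ equals $nmp^*$. Taking $\md=(a,\dots,a)$ gives $\Prob(Y_a=a)=1-mp^*$. Moreover $q=p^*$, so (\ref{eq:avg}) is an equality, and hence so is each inequality (\ref{eq:row}) in the average. Thus, for all $a'\ne a$,
\[
1-mp^*=e^\epsilon\,\Prob(Y_{a'}=a)+\delta,
\]
that is, $\Prob(Y_{a'}=a)=p^*$.
\end{proof}

\textbf{Discussion:} The shortest earlier proof of the full statement that we know is the one in \cite[Section~4]{HLM16}. It imports from \cite{HLM15} the theorem that a private parent has a private product, and it proves the converse. It then checks the parent on four types of event, and finally compares it with a competing stochastic matrix in two cases. Each of these steps is elementary, and our saving is in their number. One pointwise inequality, summed once, replaces the product theorem and the four types of event. The average (\ref{eq:avg}) replaces the converse, the separate proof of necessity and the matrix comparison. Since the lower bound never passes to a parent, it also applies to mechanisms that have none.

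Independence of the competitor's rows was used only for uniqueness, and there it cannot be dropped.

\begin{example}[Dependent rows]
Let $n\ge2$ and $0<\delta<1$. Let $\{X_\md\}$ be randomised response with parameter $p_0=1/(e^\epsilon+m)$, which is $(\epsilon,0)$-differentially private by Theorem~\ref{th:priv}. Using an independent coin, let $Y_\md=\md$ with probability $\delta$, and let $Y_\md=X_\md$ otherwise. For neighbours $\md,\md'$,
\[
\Prob(Y_\md\in A)\le\delta+(1-\delta)e^\epsilon\,\Prob(X_{\md'}\in A)\le\delta+e^\epsilon\,\Prob(Y_{\md'}\in A).
\]
The error is $(1-\delta)nmp_0=nmp^*$, so $\{Y_\md\}$ is private and optimal. It is not a product: two given rows are both wrong with probability $(1-\delta)(mp_0)^2$, whereas independence would give $(1-\delta)^2(mp_0)^2$.
\end{example}

\subsection{Discrete exponential mechanism}

For $k\ge0$, the \emph{discrete exponential mechanism with Hamming distance} \cite{MT07,HLM16} returns $\mx$ on input $\md$ with probability proportional to $e^{-k\h(\md,\mx)}$. As observed in \cite[Theorem~7]{HLM16}, this is randomised response with a different parametrisation. We include the verification.

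\begin{corollary}[Exponential mechanism]\label{cr:exp}
This mechanism is randomised response with $p=1/(e^k+m)$. It is private if and only if $(1-\delta)e^k\le e^\epsilon+m\delta$. In that case, as for every private randomised response,
\[
\frac{1-\delta}{1+e^\epsilon/m}\le\frac{\E}{n}\le\frac{m}{m+1}.
\]
For $\delta<1$, the lower bound is attained at $e^k=(e^\epsilon+m\delta)/(1-\delta)$.
\end{corollary}

\begin{proof}
We have $e^{-k\h(\md,\mx)}=\prod_j e^{-k\one[x_j\ne d_j]}$, and the $j$th factor sums over $x_j$ to $1+me^{-k}$. Normalising each factor gives randomised response with $p=1/(e^k+m)$. The stated condition is $p\ge p^*$ rearranged, so Theorem~\ref{th:priv} applies. The bounds follow from $\E/n=mp$ and $p^*\le p\le\frac1{m+1}$, and the stated value of $e^k$ gives $p=p^*$.
\end{proof}

\section{Conclusion}\label{sc:conc}

The least maximal expected error of an {\ab}-differentially private sanitisation of $n$ rows over $m+1$ categories is $nm(1-\delta)/(e^\epsilon+m)$. Averaging the privacy inequality over neighbours gives the lower bound, and randomised response attains it. The equality case of the average shows that no other product sanitisation does so.

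\end{document}
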